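\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{claim}{Original Statement}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\why}[1]{\tag*{\small(#1)}}

\title{Filtering by Integration by Parts:\\ A Short Proof of Convexity for Stochastic Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
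\maketitle

\begin{abstract}
The Filtering Theorem of M\"uller and Glasmachers asserts that all sufficiently wide stochastic relaxations of $r+g$ are strongly convex if $r$ is strongly convex and the Fourier transform of $g$ vanishes near the origin. As printed, the theorem is false. We show that it holds for a disturbance $g$ exactly when $g=\Delta^M b$ for a bounded function $b$ and an integer $M\geq0$. For this entire class we give a proof that consists of one integration by parts, uses no Fourier analysis, and yields an explicit threshold for the width. All corollaries of the original theorem follow. Under the unchanged original hypotheses, the same identity gives strong convexity on balls whose radius is any prescribed power of the width, and this is optimal.
\end{abstract}

\noindent\textbf{Keywords} Global optimization $\cdot$ Stochastic relaxation $\cdot$ Strong convexity $\cdot$ Spectral gap

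\section{Introduction}

Averaging an objective function $f:\R^n\to\R$ can remove its local minima. Call a non-negative Schwartz function $k\in\Sw(\R^n)$ with integral $1$ a \textbf{kernel}. The \textbf{stochastic relaxation} of $f$ with kernel $k$ and width $\sigma>0$ is
\[
 \theta\in\R^n\longmapsto \E_{\theta,\sigma}(f)
 :=\int f(x)\,\sigma^{-n}k\big(\tfrac{x-\theta}{\sigma}\big)\dd x
 =\int f(\theta+\sigma z)\,k(z)\dd z\,.
\]
A function $u$ is $m$-strongly convex if $u-\frac m2\norm{\cdot}^2$ is convex. This paper concerns the main result of M\"uller and Glasmachers, their Filtering Theorem \cite[Theorem~5.2]{MG}.

\begin{claim}
Let $f=r+g$, where
\begin{itemize}
\item $r$ is $m$-strongly convex with $m>0$,
\item the distributional Fourier transform $\F g$ vanishes on a ball $U_\varepsilon(0)$, and
\item $rs$ and $gs$ are integrable for all $s\in\Sw(\R^n)$.
\end{itemize}
Then, for each kernel and each $m^*<m$, there is $\sigma^*$ such that $\theta\mapsto\E_{\theta,\sigma}(f)$ is $m^*$-strongly convex on $\R^n$ for all $\sigma>\sigma^*$.
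\end{claim}

This statement cannot be proved as it stands, because $f(x)=x^2+x\sin x$ is a counterexample. We give a short proof for every disturbance $g$ for which it is true. We also determine how much of the conclusion survives for the remaining disturbances.

\paragraph{Motivation and Related Work.}
The only earlier argument for the Filtering Theorem known to us is that of \cite{MG}. It passes to frequency space, splits the transformed kernel by a partition of unity, takes a limit in the Schwartz topology, and compares two Hessians entry by entry. The limit is not uniform in $\theta$, which is where the argument fails. Our proof needs none of these steps.

Its ingredients are familiar. Averaging preserves strong convexity \cite[Theorem~5.1]{MG}, and differentiating the kernel in place of the objective is standard in randomized smoothing \cite{DBW,NS}. The resulting factor $\sigma^{-2}$ already appears in \cite{MG}, although the decay is not drawn from it there. That functions without low frequencies have well-behaved primitives is the idea behind Bohr's inequality \cite{Bohr,Hor}; see also \cite{Sha}. Finite sums of derivatives of bounded functions are the bounded distributions of Schwartz \cite[Chapter~VI]{Sch}, and our use of Baire's theorem and a parametrix in Section~\ref{sec:nec} is modeled on that theory. Vardhan and Stich \cite[Appendix~C.1]{VS} observed that Gaussian smoothing never makes $x^2+ax\sin(bx)$ convex. We have not found its conflict with the Filtering Theorem recorded, nor the exact condition under which the theorem holds.

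\paragraph{Outline.}
Section~\ref{sec:ex} works out the counterexample and fixes the setting. Section~\ref{sec:weak} contains the complete proof of the corrected theorem and its corollaries. The next two sections are not used in that proof and show that no attainable strength has been given up: Section~\ref{sec:balls} treats the unchanged original hypotheses, and Section~\ref{sec:nec} proves that our condition on $g$ is necessary.

\section{Relaxing a Growing Disturbance}
\label{sec:ex}

We begin with an example that shows what a correct theorem has to exclude.

\begin{example}
\label{ex:counter}
Let $n=1$, $r(x)=x^2$, and $g(x)=x\sin x$, as in \cite{VS}. The distribution $\F g$ is supported in $\{-1,1\}$, so $f=r+g$ satisfies all hypotheses of the Original Statement. Let $k$ be an even kernel and put $\phi(\sigma):=\int\cos(\sigma z)k(z)\dd z$. Expanding $\sin(\theta+\sigma z)$ and dropping the terms that are odd in $z$ gives
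\[
 \E_{\theta,\sigma}(f)=\theta^2+\sigma^2\!\int z^2k(z)\dd z
 +\phi(\sigma)\,\theta\sin\theta-\sigma\phi'(\sigma)\cos\theta\,.
\]
Hence
\begin{equation}
\label{eq:counter}
 \partial_\theta^2\,\E_{\theta,\sigma}(f)=2-\phi(\sigma)\,\theta
 \qquad\text{for all }\theta\in\tfrac\pi2+2\pi\Z\,.
\end{equation}
For the standard Gaussian kernel, $\phi(\sigma)=e^{-\sigma^2/2}>0$. The relaxation is therefore not convex for any $\sigma$.
\end{example}

\begin{remark}
The proof of \cite[Lemma~5.2]{MG} asserts that $u_2\,e^{i\langle y,\cdot\rangle}s(\sigma\,\cdot)\to0$ in $\Sw$ uniformly in $y\in\R^n$, where $s\in\Sw$ and $u_2$ is a cutoff that vanishes near $0$. The seminorms of $\Sw$ involve derivatives, and these produce powers of $y$. The convergence is uniform for bounded $y$, but in general not on $\R^n$.
\end{remark}

We will control the growth of a disturbance through its primitives.

\begin{definition}[Tempered, Spectral Gap, Potential]
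A measurable function $g:\R^n\to\R$ is \textbf{tempered} if $gs$ is integrable for all $s\in\Sw$. For such a function, we say that
\begin{itemize}
\item $g$ has a \textbf{spectral gap} if $\F g$ vanishes on some ball $U_\varepsilon(0)$, that is, $\int g\varphi=0$ whenever $\F\varphi\in C_c^\infty(U_\varepsilon(0))$;\footnote{We use $\F\varphi(\xi)=\int e^{-i\langle\xi,x\rangle}\varphi(x)\dd x$. Integrals without a domain are Lebesgue integrals over $\R^n$.}
\item a measurable, polynomially bounded $b:\R^n\to\R$ is a \textbf{potential} of $g$ of order $M\in\{0,1,2,\dots\}$ if $g=\Delta^Mb$ as distributions, that is,
\[
 \int g\,\varphi=\int b\,\Delta^M\varphi\qquad\text{for all }\varphi\in\Sw\,.
\]
\end{itemize}
\end{definition}

In particular, a bounded function is its own potential of order $0$.

\section{Weak Convexity}
\label{sec:weak}

Following \cite{MG}, we call $f$ \textbf{$m^*$-strongly $k$-weakly convex} if its relaxation with kernel $k$ is $m^*$-strongly convex on $\R^n$ for all sufficiently large $\sigma$. Throughout, $v$ denotes a unit vector and $\partial_v$ the derivative in direction $v$.

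\begin{lemma}[Curvature]
\label{lem:curv}
Let $r$ and $g$ be tempered, let $r$ be $m$-strongly convex, and let $b$ be a potential of $g$ of order $M$. Then $\theta\mapsto\E_{\theta,\sigma}(g)$ is smooth, and
\begin{equation}
\label{eq:key}
 \partial_v^2\,\E_{\theta,\sigma}(g)
 =\sigma^{-2M-2}\int b(\theta+\sigma z)\,(\partial_v^2\Delta^Mk)(z)\dd z\,.
\end{equation}
If this is at least $m^*-m$ for all $v$ and all $\theta$ in a convex set $D$, then $\theta\mapsto\E_{\theta,\sigma}(r+g)$ is $m^*$-strongly convex on $D$.
\end{lemma}

\begin{proof}
By the definition of a potential,
\[
 \E_{\theta,\sigma}(g)=\sigma^{-2M}\int b(x)\,\sigma^{-n}(\Delta^Mk)\big(\tfrac{x-\theta}{\sigma}\big)\dd x\,.
\]
Since $b$ is polynomially bounded and $k\in\Sw$, we may differentiate under the integral. Doing so twice and substituting $x=\theta+\sigma z$ gives \eqref{eq:key}. Next,
\[
 \E_{\theta,\sigma}(r+g)-\tfrac{m^*}2\norm\theta^2
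 =\int\Big(r(\theta+\sigma z)-\tfrac m2\norm\theta^2\Big)k(z)\dd z
 +\Big(\E_{\theta,\sigma}(g)+\tfrac{m-m^*}2\norm\theta^2\Big)\,.
\]
The first term is an average of convex functions of $\theta$. The second has non-negative second derivatives in all directions on $D$.
\end{proof}

\begin{theorem}[Filtering]
\label{thm:filter}
Let $f=r+g$ with $r$ and $g$ tempered, where
\begin{itemize}
\item $r$ is $m$-strongly convex, and
\item $g$ has a bounded potential $b$ of some order $M\geq0$.
\end{itemize}
Let $k$ be a kernel, $\kappa_M:=\max_v\int\abs{\partial_v^2\Delta^Mk}$, and $m^*<m$. Then $\theta\mapsto\E_{\theta,\sigma}(f)$ is $m^*$-strongly convex on $\R^n$ for all
\[
 \sigma>\sigma^*:=\bigg(\frac{\kappa_M\norm b_\infty}{m-m^*}\bigg)^{1/(2M+2)}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:key}, we have $\abs{\partial_v^2\,\E_{\theta,\sigma}(g)}\leq\sigma^{-2M-2}\kappa_M\norm b_\infty\leq m-m^*$. Apply Lemma~\ref{lem:curv} with $D=\R^n$.
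\end{proof}

\begin{remark}
No spectral gap is assumed, and the case $M=0$ covers every bounded measurable $g$. For the standard Gaussian kernel, $\kappa_0=\E\abs{Z^2-1}=4/\sqrt{2\pi e}<1$ with $Z\sim\mathcal N(0,1)$. Thus $\sigma^2>\norm g_\infty/(m-m^*)$ suffices in every dimension.
\end{remark}

The three corollaries drawn from the Filtering Theorem in \cite{MG} remain valid, including the rate for the threshold.

\begin{corollary}[Cosine Disturbances]
Let $r$ be polynomially bounded and $m$-strongly convex, let $k$ be a kernel, let $m^*<m$, and let
\[
 g(x)=\sum_{j=1}^\infty a_j\cos(\langle\xi_j,x\rangle+\psi_j)\,,\qquad\norm{\xi_j}\geq\varepsilon>0\,.
\]
\begin{enumerate}
\item If $\sum_j\abs{a_j}\leq C$, then $r+g$ is $m^*$-strongly $k$-weakly convex, with a threshold $\sigma^*(C)$ that depends on $g$ only through $C$ and $\varepsilon$. For every $d\in\N$, we have $\sigma^*(C)=O(C^{1/d})$ as $C\to\infty$.
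\item The Rastrigin function $\norm x^2-\sum_{j=1}^na_j\cos(\omega_jx_j)$ with $a_j,\omega_j>0$ is $m^*$-strongly $k$-weakly convex for all $m^*<2$.
\item If the $a_j$ are random and $\sum_j\abs{a_j}<C$ with probability $q$, then, with probability at least $q$, the function $r+g$ is $m^*$-strongly $k$-weakly convex with the deterministic threshold $\sigma^*(C)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For every $M\geq0$, termwise integration by parts shows that the uniformly convergent series
\[
 b(x)=\sum_{j=1}^\infty a_j\big({-\norm{\xi_j}^2}\big)^{-M}\cos(\langle\xi_j,x\rangle+\psi_j)
\]
is a potential of order $M$, and $\norm b_\infty\leq C\varepsilon^{-2M}$. Theorem~\ref{thm:filter} gives the first statement with
\[
 \sigma^*(C)=\inf_{M\geq0}\bigg(\frac{\kappa_M\,C}{\varepsilon^{2M}(m-m^*)}\bigg)^{1/(2M+2)}.
\]
The second statement is a special case with $m=2$. For the third, apply the first to each outcome with $\sum_j\abs{a_j}<C$.
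\end{proof}

\section{Imposing Convexity on Large Balls}
\label{sec:balls}

We return to the unchanged hypotheses of the Original Statement. We use the standard fact that every tempered $g$ satisfies\footnote{Apply the uniform boundedness principle on $\Sw$ to the functionals $s\mapsto\int_{U_j(0)}\abs g\,s$, $j\in\N$. It gives $C$ and $p$ with $\abs{\int\abs g\,s}\leq C\max_{\abs\alpha\leq p}\sup_x(1+\norm x)^p\abs{\partial^\alpha s(x)}$ for all $s\in\Sw$. Take $s(x)=\chi(x/j)(1+\norm x^2)^{-p/2}$ with $0\leq\chi\in C_c^\infty$ and $\chi(0)=1$. The right side is bounded in $j$, and Fatou's lemma gives \eqref{eq:temp}.}
\begin{equation}
\label{eq:temp}
 \int\abs{g(x)}\,(1+\norm x)^{-p}\dd x<\infty\qquad\text{for some }p\geq0\,.
\end{equation}
A spectral gap provides potentials of arbitrarily high order that all have this same growth exponent. We say that a function \emph{decays rapidly} if it is $O((1+\norm x)^{-\ell})$ on $\R^n$ for every $\ell$.

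\begin{lemma}[Potentials]
\label{lem:pot}
Let $g$ satisfy \eqref{eq:temp} and have the spectral gap $U_\varepsilon(0)$. Fix a real, even $\eta\in C_c^\infty(U_\varepsilon(0))$ that equals $1$ near $0$. For integers $M$ and $N\geq0$ with $2M>n+N$, put
\[
 K_M:=\F^{-1}\Big[(1-\eta(\xi))\big({-\norm\xi^2}\big)^{-M}\Big]\,,
 \qquad b_M(x):=\int g(y)K_M(y-x)\dd y\,.
\]
Then
\begin{itemize}
\item $K_M\in C^N$, and its derivatives of orders $0,\dots,N$ decay rapidly, and
\item $b_M$ is a potential of $g$ of order $M$, and $\abs{b_M(x)}\leq B_M(1+\norm x)^p$ for some constant $B_M$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\abs\alpha\leq N$, the smooth function $\xi^\alpha\F K_M(\xi)$ and all its derivatives are integrable, which gives the first statement. In particular,
\[
 \abs{K_M(y-x)}\leq C(1+\norm{y-x})^{-p}\leq C(1+\norm x)^p(1+\norm y)^{-p}\,.
\]
Together with \eqref{eq:temp}, this bounds $b_M$ and justifies Fubini's theorem below. As $K_M$ is real and even, we get for all $\varphi\in\Sw$
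\begin{align*}
 \int b_M\,\Delta^M\varphi
 &=\int g\cdot(K_M*\Delta^M\varphi)\why{Fubini}\\
 &=\int g\cdot\big(\varphi-\F^{-1}(\eta\,\F\varphi)\big)\why{definition of $K_M$}\\
 &=\int g\,\varphi\,.\why{spectral gap}
\end{align*}
\end{proof}

\begin{theorem}[Filtering on Balls]
\label{thm:balls}
Let $f=r+g$ satisfy the hypotheses of the Original Statement. For each kernel, each $m^*<m$, and each $d\in\N$, there is $\sigma^*$ such that $\theta\mapsto\E_{\theta,\sigma}(f)$ is $m^*$-strongly convex on $\{\norm\theta\leq\sigma^d\}$ for all $\sigma>\sigma^*$.
\end{theorem}

\begin{proof}
Choose $M$ with $2M>\max\{n,dp\}$. For $\sigma\geq1$ and $\norm\theta\leq\sigma^d$, we have $1+\norm{\theta+\sigma z}\leq2\sigma^d(1+\norm z)$. So \eqref{eq:key} with $b=b_M$ gives
\[
 \abs{\partial_v^2\,\E_{\theta,\sigma}(g)}
 \leq2^pB_M\,\sigma^{dp-2M-2}\max_v\int(1+\norm z)^p\abs{\partial_v^2\Delta^Mk(z)}\dd z\,.
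\]
The right side tends to $0$ as $\sigma\to\infty$, and Lemma~\ref{lem:curv} applies.
\end{proof}

\begin{remark}
The radius $\sigma^d$ cannot be replaced by any function $R(\sigma)$ with $R(\sigma)/\sigma^d\to\infty$ for all $d$. Given such a function, pick $\sigma_j\geq j$ with $a_j:=R(\sigma_j)^{-1/2}\leq(2\sigma_j)^{-j}$. With $\gamma$ the standard Gaussian density on $\R$, put
\[
 k(z):=c\,\gamma(z)\Big(1+\sum_{j=1}^\infty a_j\cos(\sigma_jz)\Big)\,.
\]
The bracket takes values in $[0,2]$ and has bounded derivatives of all orders, so $k$ is an even kernel for some $c\geq\frac12$. Every summand has a positive Fourier transform, and the $j$-th alone gives $\phi(\sigma_j)\geq a_j/4$ in Example~\ref{ex:counter}. For large $j$, the interval $(R(\sigma_j)/2,R(\sigma_j))$ contains a point of $\frac\pi2+2\pi\Z$. At that point and for $\sigma=\sigma_j$, the second derivative \eqref{eq:counter} is at most $2-R(\sigma_j)^{1/2}/8<0$.
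\end{remark}

\section{Necessity of a Bounded Potential}
\label{sec:nec}

It remains to show that Theorem~\ref{thm:filter} covers every disturbance for which the Original Statement is true. Convexity gives only a one-sided bound for each kernel. Baire's theorem turns these bounds into a comparison with a single kernel, and the spectral gap controls that kernel on average.

\begin{theorem}[Characterization]
\label{thm:char}
For a tempered function $g$ with a spectral gap, the following are equivalent.
\begin{enumerate}
\item[(a)] $g$ has a bounded potential of some order.
\item[(b)] The conclusion of the Original Statement holds for $r+g$ whenever $r$ is tempered and strongly convex.
\item[(c)] There is a strongly convex $r$ with Lipschitz gradient such that, for each kernel, the relaxation of $r+g$ is convex for all sufficiently large $\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
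Theorem~\ref{thm:filter} gives (a)$\Rightarrow$(b), and the choice $r=\norm\cdot^2$ gives (b)$\Rightarrow$(c). Assume (c), and let $L$ be a Lipschitz constant of $\nabla r$. The function $\frac L2\norm\cdot^2-r$ and its relaxations are convex, so (c) also holds for $r=\frac L2\norm\cdot^2$. We use this $r$. For real $\varphi\in\Sw$, put
\[
 W_\theta(\varphi):=\Delta_\theta\int(r+g)(\theta+x)\,\varphi(x)\dd x
 =nL\int\varphi+\int g(\theta+x)\,\Delta\varphi(x)\dd x\,.
\]
By \eqref{eq:temp}, the differentiation is legitimate and each $W_\theta$ is a continuous linear functional. Let $Q:=(-1,1)^n$.

\emph{Step 1: Comparison with one function.}
The cone $\Sw_+$ of non-negative Schwartz functions is closed in $\Sw$, so it is a complete metric space. Its subset
\[
 A:=\{\varphi\in\Sw_+ : W_\theta(\varphi)\geq0\text{ for all }\theta\}
\]
is closed. The dilations $D_j\varphi:=j^{-n}\varphi(\cdot/j)$, $j\in\N$, are homeomorphisms of $\Sw_+$, and (c) implies $\Sw_+=\bigcup_jD_j^{-1}(A)$. By Baire's theorem, one of these sets, and hence $A$, has non-empty interior relative to $\Sw_+$. Let $k_0$ be an interior point of $A$. After adding a small multiple of a Gaussian, we may assume that $k_0>0$ everywhere.

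Since $\inf_{2Q}k_0>0$, there are $N\geq2$ and $\delta>0$ such that $k_0\pm\varphi\in A$ for all real $\varphi\in C_c^\infty(2Q)$ with $\norm\varphi_{C^N}\leq\delta$. For these $\varphi$, we have $\abs{W_\theta(\varphi)}\leq W_\theta(k_0)$ for all $\theta$. Homogeneity and the identity $W_\theta(\varphi)=W_{\theta+y}(\varphi(\cdot+y))$ now give
\begin{equation}
\label{eq:compare}
 \abs{W_\theta(\varphi)}\leq\delta^{-1}\norm\varphi_{C^N}\,W_{\theta+y}(k_0)
 \qquad\text{for all }\varphi\in C_c^\infty(Q),\ y\in Q,\ \theta\in\R^n.
\end{equation}

\emph{Step 2: Averaging.}
Let $U_\varepsilon(0)$ be the spectral gap. Take $\beta\in C_c^\infty(U_{\varepsilon/2}(0))$ with $\int\beta\neq0$, and normalize $\abs{\F^{-1}\beta}^2$ to a kernel $\rho$. Then $\rho(0)>0$ and $\F\rho\in C_c^\infty(U_\varepsilon(0))$. For all $\theta$,
\begin{align*}
 \int_QW_{\theta+y}(k_0)\,\rho(y)\dd y
 &\leq\int W_{\theta+y}(k_0)\,\rho(y)\dd y\why{$k_0\in A$}\\
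 &=nL\int k_0+\int g(\theta+x)\,(\rho*\Delta k_0)(x)\dd x\why{Fubini}\\
 &=nL\int k_0\,.\why{spectral gap}
\end{align*}
Integrate \eqref{eq:compare} against $\rho$ over $y\in Q$. Since $\int_Q\rho>0$ and $\abs{\int\varphi}\leq2^n\norm\varphi_{C^N}$, we obtain a constant $C$ with
\begin{equation}
\label{eq:uniform}
 \bigg|\int g(\theta+x)\,\Delta\varphi(x)\dd x\bigg|\leq C\norm\varphi_{C^N}
 \qquad\text{for all }\varphi\in C_c^\infty(Q),\ \theta\in\R^n.
\end{equation}
By mollification, \eqref{eq:uniform} extends to all $\varphi\in C_c^N(Q)$.

\emph{Step 3: Bounding a potential.}
Choose $M$ with $2M>n+N$, and take $K_M$, $K_{M+1}$, and $b_M$ from Lemma~\ref{lem:pot}. Choose $\chi\in C_c^\infty(Q)$ with $\sum_{j\in\Z^n}\chi(\cdot-j)=1$, and put $\varphi_j:=\chi\,K_{M+1}(\cdot+j)\in C_c^N(Q)$. By that lemma, $\norm{\varphi_j}_{C^N}$ decays rapidly in $j$. Moreover,
\[
 K_M=\Delta K_{M+1}=\sum_{j\in\Z^n}(\Delta\varphi_j)(\cdot-j)\,,
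\]
and the sum of the absolute values of these terms decays rapidly. By \eqref{eq:temp}, we may integrate termwise, so \eqref{eq:uniform} gives for all $\theta$
\[
 \abs{b_M(\theta)}
 =\bigg|\sum_{j\in\Z^n}\int g(\theta+j+x)\,\Delta\varphi_j(x)\dd x\bigg|
 \leq C\sum_{j\in\Z^n}\norm{\varphi_j}_{C^N}<\infty\,.
\]
Thus $b_M$ is a bounded potential of $g$.
\end{proof}

\section{Conclusion}

The Filtering Theorem needs one more hypothesis than was originally stated: the disturbance must have a bounded potential. With it, the theorem and an explicit threshold follow from the single identity \eqref{eq:key}, and the spectral gap can be dropped. The gap alone supplies potentials of every order with a fixed polynomial growth, which gives strong convexity on polynomially large balls.

\paragraph{Future Work.}
Theorem~\ref{thm:char} quantifies over all kernels, as the Original Statement does, and it decides that statement for each individual $r$ with Lipschitz gradient. It does not classify the disturbances that are tolerated by one fixed kernel, or by one fixed $r$ of unbounded curvature. Both classes may be larger, and it would be useful to describe the first for the Gaussian kernel.

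\begin{thebibliography}{9}

\bibitem{Bohr}
H.~Bohr. Un th\'eor\`eme g\'en\'eral sur l'int\'egration d'un polyn\^ome trigonom\'etrique. \emph{C.~R. Acad. Sci. Paris} 200 (1935), 1276--1277.

\bibitem{DBW}
J.~C. Duchi, P.~L. Bartlett, and M.~J. Wainwright. Randomized smoothing for stochastic optimization. \emph{SIAM J. Optim.} 22 (2012), 674--701.

\bibitem{Hor}
L.~H\"ormander. A new proof and a generalization of an inequality of Bohr. \emph{Math. Scand.} 2 (1954), 33--45.

\bibitem{MG}
N.~M\"uller and T.~Glasmachers. Non-local optimization: Imposing structure on optimization problems by relaxation. arXiv:2011.06064 (2020). Numbering follows the version of July 2021.

\bibitem{NS}
Y.~Nesterov and V.~Spokoiny. Random gradient-free minimization of convex functions. \emph{Found. Comput. Math.} 17 (2017), 527--566.

\bibitem{Sch}
L.~Schwartz. \emph{Th\'eorie des distributions}. Hermann, Paris, 1966.

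\bibitem{Sha}
H.~S. Shapiro. Functions with a spectral gap. \emph{Bull. Amer. Math. Soc.} 79 (1973), 355--360.

\bibitem{VS}
H.~Vardhan and S.~U. Stich. Tackling benign nonconvexity with smoothing and stochastic gradients. arXiv:2202.09052 (2022).

\end{thebibliography}
\end{document}
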